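# Sharp bounds on the gap between peak and steady-state effects of edge modifications in undirected consensus networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the $\mathcal H_\infty$ impact of an edge modification can be predicted from steady-state data. The networks are connected and undirected, with non-negative weights and discrete-time Laplacian dynamics, and $\rho(L)<1$ holds before and after the modification. For a prescribed input-output pair, the DC gain gives no upper bound: on a four-node example, a bound stated by Lindmark and Altafini equals zero while the norm is positive. We therefore compare the largest $\mathcal H_\infty$ impact over all node pairs with the largest steady-state impact. For one edge, an effective resistance formula determines both within a factor of 9. For at most $k\le\binom n2$ edges and at most $n$ nodes, we determine their worst-case ratio up to universal constants. Its order is $\min\{k,\sqrt{\log n}\}$ if all weights move in the same direction. For arbitrary modifications it is $\min\{k,\log n\}+\ell(k)^2$, where $\ell(k)\sim\log k/\log\log k$.

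*Key words:* Consensus networks, Edge modifications, System norms, Effective resistance, Fundamental limitations.

## 1 Introduction

A networked system is often redesigned through its edges: a communication link is opened, a line is switched off, a coupling gain is retuned. The number of candidate changes is large, so one would like to assess them without computing a frequency response for each. For consensus networks, much of the literature does this with aggregate measures such as coherence [2,11]. These do not describe how the response of one node to a signal applied at another is affected.

Lindmark and Altafini [5] address that question through the *delta system*, the difference between the transfer functions after and before the modification. When one edge of a stable positive network is changed, the delta system is externally positive up to sign, so its $\mathcal H_\infty$ norm is given by its DC gain. For an edge addition under Laplacian dynamics, [5, Theorem 4] states an upper bound, also obtained from the DC gain.

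The steady-state effects of edge changes are well understood. Effective resistances give robustness margins for uncertain edges [12], and their variations define a distance between graphs [8]. The $\mathcal H_\infty$ norm is known to equal the DC gain in several consensus models whose inputs and outputs are collocated [9,12]. Apart from [5], we know of no steady-state bound for the delta system between arbitrary nodes.

In this paper we determine how much of the DC gain principle survives in the Laplacian model of [5]. That model has connected undirected graphs, non-negative weights and $\rho(L)<1$. The principle holds exactly when every node is an input and an output. It fails for a prescribed pair of nodes, and so does [5, Theorem 4].

It remains to ask whether the *largest* node-to-node peak effect is controlled by the *largest* node-to-node steady-state effect. Let $\kappa(n,k)$ be the worst ratio of the two for at most $n$ nodes and at most $k$ modified edges. Let $\kappa_+(n,k)$ be the same ratio for additions only. For $1\le k\le\binom n2$, our main result (Theorem 6) is

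$$
\kappa_+(n,k)\asymp\min\{k,\sqrt{\log n}\},\qquad 
\kappa(n,k)\asymp\min\{k,\log n\}+\ell(k)^2,
$$

where $\ell(k)=\log(k+15)/\log\log(k+15)$. Thus a constant-factor estimate exists for any fixed number of edges, but the loss can be linear in that number. The upper bounds need no assumption on the spectral gap, and the modifications need not be small. The lower bounds come from a chain of Wheatstone bridges and from a layered graph.

The proofs borrow several classical ideas: Kato's inequality [3], truncation along level sets [7], the parallel sum of matrices [1], and the spectral representation of passage times in reversible chains [4]. The spatial decay of frequency responses, which enters here as a maximum principle, is studied in [10]. In continuous time, the $\sqrt{\log n}$ estimate in Lemma 5 can also be derived from the $L^p$ analyticity of symmetric Markov semigroups [6].

Section 2 introduces the model and Section 3 treats one edge. Sections 4 and 5 give the upper and lower bounds for several edges. Section 6 contains some consequences.

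## 2 Preliminaries

### 2.1 Notation

The node set is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. The canonical basis vectors are $e_x$, and $e_{xy}=e_x-e_y$, $J=\mathbf 1\mathbf 1^\top/n$. The imaginary unit is $\mathrm j$. Conjugate transposition is denoted by $^*$ and the pseudoinverse by $^\dagger$.

Products, moduli, functions and inequalities of vectors are taken entrywise. For a matrix $Q$, $\bar\sigma(Q)$ is the spectral norm and $\|Q\|_{\max}=\max|Q_{xy}|$. If $Q$ is positive semidefinite, then $\|f\|_Q^2=f^*Qf$. The letters $c,C$ denote positive universal constants that may change from line to line, and $F\asymp F'$ means $cF'\le F\le CF'$.

### 2.2 Network model

A Laplacian is a matrix $L=\sum_{x<y}w_{xy}e_{xy}e_{xy}^\top$ with weights $w_{xy}=w_{yx}\ge0$. We call it *admissible* if its graph is connected and $\rho(L)<1$. Then $A=I-L$ is symmetric, stochastic and positive definite. The network has state update matrix $A$, so the transfer function from node $i$ to node $o$ is $e_o^\top(zI-A)^{-1}e_i$.

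We use the maximum principle in the following form. If the graph is connected and $Lf\le0$ outside a non-empty set, then the real vector $f$ attains its maximum in that set.

A *modification* replaces an admissible $L$ by an admissible $\bar L=L+\Delta$, with $\Delta\ne0$. Its edges are the node pairs whose weight changes. It is an *addition* if no weight decreases, that is, if $\Delta$ is a Laplacian. With $\bar A=I-\bar L$, the delta system is

$$
G^\delta(z)=(zI-\bar A)^{-1}-(zI-A)^{-1}.
$$

The poles at $z=1$ cancel. Hence $G^\delta$ is stable, and it equals the delta system of the displacement dynamics in [5]. Its DC gain is $-D$, where $D=L^\dagger-\bar L^\dagger$. For input nodes $\mathcal K$ and output nodes $\mathcal O$, the corresponding submatrix is $G^\delta_{\mathcal{OK}}$.

### 2.3 System norms and impact measures

**Definition 1.** The *peak impact* and the *static impact* of a modification are

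$$
\Gamma=\max_{o,i\in\mathcal V}\|G^\delta_{oi}\|_{\mathcal H_\infty},\qquad \varepsilon=\|D\|_{\max}.
$$

We write $\kappa(n,k)$ for the supremum of $\Gamma/\varepsilon$ over modifications of at most $k$ edges in networks with at most $n$ nodes. The supremum over additions is $\kappa_+(n,k)$.

Since $\Gamma\ge\varepsilon>0$, we have $\kappa\ge\kappa_+\ge1$. Exchanging $L$ and $\bar L$ shows that $\kappa_+$ is also the worst ratio for modifications in which no weight increases.

From now on $|z|=1$ and $z\ne1$, and

$$
\omega=|z-1|,\qquad P=zI-A,\qquad \bar P=P+\Delta .
$$

For $0\le\lambda\le1$ we have $|z-1+\lambda|^2=\lambda^2+(1-\lambda)\omega^2$. Together with the triangle inequality, this gives

$$
\max\{\lambda,\omega/2\}\le|z-1+\lambda|\le\lambda+\omega. \tag{1}
$$

Direct multiplication gives

$$
G^\delta(z)=-\bar P^{-1}\Delta P^{-1},\qquad \Delta=\bar LDL, \tag{2}
$$

and hence, for all complex vectors $f,h$,

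$$
|h^\top\Delta f|\le\varepsilon\,\|\bar Lh\|_1\,\|Lf\|_1. \tag{3}
$$

**Proposition 1.** *For every modification, the full matrix $G^\delta$ satisfies $\|G^\delta\|_{\mathcal H_\infty}=\bar\sigma(D)$.*

**Proof.** By (2), $G^\delta(z)=-(\bar P^{-1}\bar L)D(LP^{-1})$. Both outer factors are contractions by (1), and the value $\bar\sigma(D)$ is attained at $z=1$. ∎

In terms of the static impact, this yields only $\Gamma\le n\varepsilon$.

## 3 Modification of a single edge

Let $\Delta=wbb^\top$, where $b=e_{\mathfrak{st}}$ and $w$ has either sign. The effective resistances $R=b^\top L^\dagger b$ and $\bar R=b^\top\bar L^\dagger b$ are positive. Since $D=\bar L^\dagger\Delta L^\dagger$,

$$
R-\bar R=b^\top Db=wR\bar R=\frac{wR^2}{1+wR}. \tag{4}
$$

### 3.1 A prescribed input-output pair

For $w>0$ and $\mathcal K=\mathcal O=\{o\}$, the bound of [5, Theorem 4] reads

$$
\|G^\delta_{oo}\|_{\mathcal H_\infty}\le\frac{w}{1+wR}\Big(\big|L^\dagger_{o\mathfrak s}+\tfrac1n\big|+\big|L^\dagger_{o\mathfrak t}+\tfrac1n\big|\Big)^2. \tag{5}
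$$

**Proposition 2.** *There is a single edge addition on four nodes for which $G^\delta_{oo}(1)$ and the right-hand side of (5) vanish, while $\|G^\delta_{oo}\|_{\mathcal H_\infty}>0$.*

**Proof.** Take the path with $w_{12}=1/12$, $w_{23}=1/6$ and $w_{34}=1/8$. Add the edge $(\mathfrak s,\mathfrak t)=(1,3)$ with $w=1/6$, and let $o=2$. All weighted degrees stay below $1/2$, so both Laplacians are admissible. One checks that

$$
L^\dagger e_2=\tfrac14(-1,\ 11,\ -1,\ -9)^\top .
$$

The right-hand side of (5) is therefore zero. Also $b^\top L^\dagger e_2=0$, so $D_{22}=0$.

Since $b^\top e_2=0$, we have $(\bar A^3-A^3)_{22}=-w(b^\top Ae_2)^2=-1/864$. This is a Fourier coefficient of $G^\delta_{22}$, so the norm is at least $1/864$. ∎

The step of [5] that fails is the identification of the norm with the DC gain for arbitrary $\mathcal K$ and $\mathcal O$.

### 3.2 A bound in terms of effective resistance

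**Lemma 1.** *For every admissible $L$, $\|P^{-1}b\|_\infty\le\frac32R$.*

**Proof.** Let $f=P^{-1}b$ and $\mathcal T=\{\mathfrak s,\mathfrak t\}$. Expanding in eigenvectors of $L$ and using (1) gives $|f_{\mathfrak s}-f_{\mathfrak t}|=|b^\top P^{-1}b|\le R$. Outside $\mathcal T$ we have $|f|\le A|f|$, so $|f|$ is maximal in $\mathcal T$. It thus suffices to prove

$$
|f_{\mathfrak s}+f_{\mathfrak t}|\le2|f_{\mathfrak s}-f_{\mathfrak t}|. \tag{6}
$$

For the Markov chain with transition matrix $A$, let $\tau$ be the first strictly positive time at which the chain is in $\mathcal T$. Put $\psi_x=\mathbb E_xz^{-\tau}$ outside $\mathcal T$, and $\psi=1$ on $\mathcal T$. Then $P\psi$ vanishes outside $\mathcal T$. At $x\in\mathcal T$ it equals $zq_x$, where $q_x=\mathbb E_x(1-z^{-\tau})$. From $\psi^\top Pf=\psi^\top b=0$ we get $q_{\mathfrak s}f_{\mathfrak s}+q_{\mathfrak t}f_{\mathfrak t}=0$, or

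$$
(q_{\mathfrak s}+q_{\mathfrak t})(f_{\mathfrak s}+f_{\mathfrak t})=-(q_{\mathfrak s}-q_{\mathfrak t})(f_{\mathfrak s}-f_{\mathfrak t}). \tag{7}
$$

Now start the chain uniformly in $\mathcal T$. Let $a_l\in(0,1)$ be the eigenvalues of the principal submatrix of $A$ on $\mathcal V\setminus\mathcal T$. Let $c_l$ be the squared coordinates of $\mathbf 1$ in an orthonormal eigenbasis of that submatrix. Since $A$ is symmetric and stochastic,

$$
\Pr(\tau=t)=\tfrac12\sum_lc_l(1-a_l)^2a_l^{t-2},\qquad t\ge2.
$$

For $t=1$ the left-hand side is at least the right-hand side, because the Schur complement of that submatrix in $A$ is positive definite. Hence the law of $\tau$ is a mixture, with weights $\pi(a)$, of the geometric laws $(1-a)a^{t-1}$ with $0\le a<1$. The excess at $t=1$ is assigned to $a=0$.

For one geometric law, put $q(a)=\mathbb E(1-z^{-\tau})=(z-1)/(z-a)$. The number $1/q(a)=1+(1-a)/(z-1)$ has real part $(1+a)/2$, and the sign of its imaginary part does not depend on $a$. So the $q(a)$ are non-zero and lie in one quadrant. Under the same law,

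$$
\mathbb E|1-z^{-\tau}|^2=2\operatorname{Re}q(a)=(1+a)|q(a)|^2 .
$$

Returning to the mixture, we obtain $q_{\mathfrak s}+q_{\mathfrak t}\neq0$ and

$$
\tfrac12|q_{\mathfrak s}-q_{\mathfrak t}|\le\mathbb E|1-z^{-\tau}|\le\sqrt2\sum_a\pi(a)|q(a)|\le2\Big|\sum_a\pi(a)q(a)\Big|=|q_{\mathfrak s}+q_{\mathfrak t}|.
$$

With (7), this proves (6). ∎

**Theorem 1.** *For a modification of one edge, let $r=|w|R^2/(1+wR)$. Then*

$$
\tfrac14r\le\varepsilon\le\Gamma\le\tfrac94r .
$$

*In particular, $\|G^\delta_{\mathcal{OK}}\|_{\mathcal H_\infty}\le\frac94\sqrt{|\mathcal O||\mathcal K|}\;r$ for all $\mathcal K$ and $\mathcal O$.*

**Proof.** By (4), $r=|b^\top Db|\le4\varepsilon$. By (2) and Lemma 1, applied to both networks, $|G^\delta_{oi}(z)|\le\frac94|w|R\bar R=\frac94r$. The last claim follows by bounding the spectral norm by the Frobenius norm. ∎

## 4 Upper bounds for modifications of several edges

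### 4.1 Decomposition of the frequency response

Fix an admissible $L$, a node $i$ and a point $z$. Put $u=P^{-1}e_i$ and $g=|u|$, and write $u=g\hat u$ with $|\hat u|=\mathbf 1$. By (1) and the equation $zu=Au+e_i$,

$$
\|g\|_\infty\le2/\omega,\qquad Lg\le e_i. \tag{8}
$$

Any real vector $f$ with $Lf\le e_i$ has three elementary properties.

- **P1.** $\|Lf\|_1\le2$, because the entries of $Lf$ sum to zero.
- **P2.** $\sum_{x<y}A_{xy}(\psi_x-\psi_y)(f_x-f_y)=\psi^\top Lf\le\psi_i$ for every $\psi\ge0$.
- **P3.** $L(f-a)_+\le e_i$ for every real $a$, by convexity of the positive part.

The phases are controlled by $d_{xy}=\hat u_y-z\hat u_x$. Since $A$ is doubly stochastic,

$$
\sum_{x,y}A_{xy}g_y|d_{xy}|^2=2\sum_yg_y-2\operatorname{Re}\sum_x(z\hat u_x)^*(Au)_x=2\operatorname{Re}(z\hat u_i)\le2. \tag{9}
$$

For $a>0$, define the truncation

$$
u^a=\chi u,\qquad \chi=\min\{1,(2-2a/g)_+\},
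$$

with $\chi=0$ where $g=0$. It vanishes where $g\le a$ and equals $u$ where $g\ge2a$. Moreover, $|u-u^a|\le a$.

**Lemma 2.** *We have $\|Pu^a\|_1\le12$, $\ \|u-u^a\|_L^2\le12a$ and $\omega\|u-u^a\|_2^2\le24a$.*

**Proof.** Consider the commutator

$$
Zf=L(\chi f)-\chi Lf,\qquad (Zf)_x=\sum_yA_{xy}(\chi_x-\chi_y)f_y .
$$

Since $\chi g=2(g-a)_+-(g-2a)_+$, P1 and P3 give $\|Zg\|_1\le8$.

The same formula shows that $\chi g$ is a 2-Lipschitz function of $g$. For $g_x\ge g_y$ it follows that $0\le(\chi_x-\chi_y)g_x\le2(g_x-g_y)$. By P2,

$$
\sum_{x,y}A_{xy}(\chi_x-\chi_y)^2g_y\le4\chi^\top Lg\le4 .
$$

Now write

$$
(Zu)_x=z\hat u_x(Zg)_x+\sum_yA_{xy}(\chi_x-\chi_y)g_yd_{xy}.
$$

The Cauchy–Schwarz inequality and (9) give $\|Zu\|_1\le8+\sqrt8<11$.

Let $f=u-u^a$. Both $Pu^a=\chi_ie_i+Zu$ and $Pf=(1-\chi_i)e_i-Zu$ have 1-norm at most 12. Hence $|f^*Pf|\le12a$. For $f\ne0$, we have $f^*Pf=(z-1+\lambda)\|f\|_2^2$ with $\lambda=\|f\|_L^2/\|f\|_2^2$. The last two claims now follow from (1). ∎

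Define

$$
M(a)=\omega\sum_{x:\,g_x>a}g_x .
$$

Lemma 2 gives $\omega\sum_{g_x\le a}g_x^2\le24a$, and therefore

$$
M(a/2)-M(a)\le48. \tag{10}
$$

**Lemma 3.** *For every $a>0$ there are levels $a=a_0,a_1,\dots,a_N$, with $a_j\ge2a_{j-1}$ and $N\le1+M(a)$, and a decomposition $u^a=f_1+\dots+f_N$ such that*

$$
\operatorname{supp}f_j\subseteq\{a_{j-1}<g<2a_j\},\qquad \|Lf_j\|_1+\omega\|f_j\|_1\le C .
$$

*Each node lies in at most two of the supports.*

**Proof.** If $M(a_{j-1})\ge1$, let $a_j$ be the least of $2a_{j-1},4a_{j-1},\dots$ for which $M(a_{j-1})-M(a_j)\ge1$. Otherwise stop, with $N=j$ and $a_N=\max\{2a_{j-1},\|g\|_\infty\}$. Then $N\le1+M(a)$ and $u^{a_N}=0$.

Put $f_j=u^{a_{j-1}}-u^{a_j}$. The claims on the supports follow from the definition of the truncation. Since $|f_j|\le g$, the choice of $a_j$ and (10) give

$$
\omega\|f_j\|_1\le M(a_{j-1})-M(2a_j)\le97 .
$$

Finally, $\|Lf_j\|_1\le\|Pf_j\|_1+\omega\|f_j\|_1\le121$. ∎

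We call the $f_j$ *blocks*. The next two lemmas bound their number. Let $\Lambda=\log(2n+1)$ and $S=\sum_{x,y}A_{xy}\min\{g_x,g_y\}$. A primed sum runs over the ordered pairs with $g_x<g_y$.

**Lemma 4.** *We have $\omega S\le\min\{4/\omega,\ 5\sqrt\Lambda\}$.*

**Proof.** The matrix with entries $\min\{g_x,g_y\}$ is positive semidefinite. By the Schur product theorem, so is the matrix with entries $A_{xy}\min\{g_x,g_y\}$. Its quadratic form at $\hat u$ is thus a number $S'\in[0,S]$, and (9) gives

$$
S-S'\operatorname{Re}z\le1 .
$$

If $\operatorname{Re}z\le0$, then $S\le1$ and both bounds hold. Suppose $\operatorname{Re}z>0$. Then $\omega^2S=2(1-\operatorname{Re}z)S\le2$, which gives the first bound.

For the second, let $\gamma=g+1/(\omega n)$. Applying P2 to $g$ with $\psi=\log(\omega n\gamma)\in[0,\Lambda]$ gives

$$
{\sum}'A_{xy}\,(g_y-g_x)^2/\gamma_y\le\Lambda. \tag{11}
$$

Multiply row $x$ of $zu=Au+e_i$ by $u_x^*/\gamma_x$, sum over $x$, and take imaginary parts:

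$$
\operatorname{Im}z\sum_x\frac{g_x^2}{\gamma_x}=\frac{\operatorname{Im}u_i^*}{\gamma_i}+{\sum}'A_{xy}\frac{g_xg_y}{\gamma_x\gamma_y}(g_y-g_x)\operatorname{Im}(\hat u_x^*\hat u_y).
$$

Here $|\operatorname{Im}(\hat u_x^*\hat u_y)|\le|\operatorname{Im}z|+|d_{xy}|$ and $g_xg_y/(\gamma_x\gamma_y)\le\sqrt{g_y/\gamma_y}\le1$. By Cauchy–Schwarz, (9) and (11),

$$
|\operatorname{Im}z|\Big(\sum_x\frac{g_x^2}{\gamma_x}-{\sum}'A_{xy}(g_y-g_x)\Big)\le1+\sqrt{2\Lambda}.
$$

We have $g_x^2/\gamma_x\ge g_x-1/(\omega n)$ and $\sum_xg_x-\sum'A_{xy}(g_y-g_x)=S$. The bracket is therefore at least $S-1/\omega$. Since $|\operatorname{Im}z|\le\omega\le\sqrt2\,|\operatorname{Im}z|$, we conclude that $\omega S\le\sqrt2(2+\sqrt{2\Lambda})\le5\sqrt\Lambda$. ∎

**Lemma 5.** *For $0<a\le2$ and $K\ge2$,*

$$
M(a)\le K\omega S+\frac{2\omega}{\log K}\log\frac{2K}{\omega a}. \tag{12}
$$

*Consequently, $M(\omega)\le C\sqrt{\log n}$, and $M(1/k)\le C(\sqrt{\log n}+\ell(k))$ for every $k\ge1$.*

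**Proof.** Write $M(a)/\omega=\sum_{g_y>a}\sum_xA_{xy}g_y$. The terms with $g_x\ge g_y/K$ sum to at most $KS$.

For the other terms, put $\psi=\log\max\{1,Kg/a\}$. They satisfy $g_y-g_x\ge g_y/2$ and $\psi_y-\psi_x\ge\log K$. By P2 their sum is at most $2\psi_i/\log K$. With (8), this proves (12).

The bound on $M(\omega)$ follows from $K=2$ and Lemma 4. For $M(1/k)$, put $t=\log(k+15)$. If $\omega\le1/\log t$, then $K=2$ gives $M(1/k)\le10\sqrt\Lambda+Ct/\log t$. Otherwise take $K=2\sqrt t$. The first term of (12) is then at most $4K/\omega\le8\sqrt t\log t$, and both terms are at most $Ct/\log t$. ∎

### 4.2 Arbitrary modifications

**Theorem 2.** *Every modification of at most $k$ edges satisfies*

$$
\Gamma\le C\min\{k,\ \log n+\ell(k)^2\}\,\varepsilon .
$$

**Proof.** Let $v=\bar P^{-1}e_o$, so that $G^\delta_{oi}(z)=-v^\top\Delta u$. The preceding lemmas apply to $v$ with $\bar L$ in place of $L$.

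Choose $a$ so small that $u^a=u$ and $v^a=v$, and split both vectors into blocks. By (3), each pair of blocks contributes at most $C\varepsilon$. A pair contributes nothing unless some modified edge meets both supports. An edge meets at most four supports in each family, so at most $16k$ pairs contribute. Hence $\Gamma\le Ck\varepsilon$.

For the other bound, let $\tilde u$ equal $u$ at the endpoints of the modified edges and $u^{1/k}$ elsewhere. There are at most $2k$ endpoints, so $\|\tilde u-u^{1/k}\|_1\le2$. The columns of $L$ have 1-norm at most 2, and therefore

$$
\|L\tilde u\|_1\le4+\|Pu^{1/k}\|_1+\omega\|u^{1/k}\|_1\le16+M(1/k).
$$

Define $\tilde v$ in the same way. Since $v^\top\Delta u=\tilde v^\top\Delta\tilde u$, the claim follows from (3) and Lemma 5. ∎

### 4.3 Edge additions

For additions, the blocks turn out to be almost orthogonal. A decomposition into $N$ blocks then costs a factor $N$ in place of $N^2$.

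**Theorem 3.** *Every addition, with any number of edges, satisfies $\Gamma\le C\sqrt{\log n}\;\varepsilon$.*

**Proof.** Put $H=L+\omega I$ and $\bar H=H+\Delta$. The parallel sum of $H$ and $\Delta$ defines the seminorm

$$
[f]^2=\min_{p+q=f}\big(\|p\|_H^2+\|q\|_\Delta^2\big).
$$

*Step 1: reduction to the seminorm.* Let $u'=P^{-1}e_o$. Then $-G^\delta_{oi}(z)=u'^\top Wu$, where

$$
W=P-P\bar P^{-1}P=P\bar P^{-1}\Delta=\Delta\bar P^{-1}P=\Delta-\Delta\bar P^{-1}\Delta .
$$

For optimal splittings $u=p+q$ and $u'=p'+q'$, these four expressions give

$$
u'^\top Wu=p'^\top Pp+q'^\top\Delta q-(Pp'-\Delta q')^\top\bar P^{-1}(Pp-\Delta q).
$$

By (1), $\bar\sigma(H^{-1/2}PH^{-1/2})\le1$ and $\bar\sigma(\bar H^{1/2}\bar P^{-1}\bar H^{1/2})\le3$. Since $\bar H\succeq H$ and $\bar H\succeq\Delta$,

$$
\|\bar H^{-1/2}(Pp-\Delta q)\|_2\le\|p\|_H+\|q\|_\Delta\le\sqrt2\,[u].
$$

Thus $|G^\delta_{oi}(z)|\le7[u][u']$. As $i$ is arbitrary, it suffices to show that $[u]^2\le C\varepsilon\sqrt{\log n}$.

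*Step 2: small amplitudes.* Let $a=\max\{\omega,10\varepsilon\}$. If $a=10\varepsilon$, Lemma 2 gives $\|u-u^a\|_H^2\le360\varepsilon$. Suppose instead that $a=\omega$. By (3), $\Delta_{xx}\le4\varepsilon$, so $\rho(\Delta)\le8\varepsilon$. Lemma 2 then gives $\|u-u^a\|_\Delta^2\le192\varepsilon$. In both cases $[u-u^a]^2\le C\varepsilon$.

By Lemmas 3 and 5, $u^a$ is a sum of $N\le1+M(\omega)\le C\sqrt{\log n}$ blocks $f_j$.

*Step 3: one block.* The matrix $\omega H^{-1}$ is doubly stochastic, so the columns of $LH^{-1}=I-\omega H^{-1}$ have 1-norm at most 2. The same holds for $\bar L\bar H^{-1}$. By (3),

$$
\|H^{-1}-\bar H^{-1}\|_{\max}=\|\bar H^{-1}\Delta H^{-1}\|_{\max}\le4\varepsilon .
$$

Put $p_j=(H^{-1}-\bar H^{-1})Hf_j$ and $q_j=f_j-p_j$, so that $Hp_j=\Delta q_j$. Since $\|Hf_j\|_1\le C$,

$$
\|p_j\|_\infty\le C\varepsilon,\qquad \|p_j\|_H^2+\|q_j\|_\Delta^2=f_j^*Hp_j\le C\varepsilon. \tag{13}
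$$

*Step 4: localization.* Let $\bar g=g-DLg$. By P1, $\|\bar g-g\|_\infty\le2\varepsilon$. By (2), $\bar L\bar g=Lg\le e_i$. For real $t$, put $\zeta_t=\min\{1,(\bar g-t)_+/\varepsilon\}$. Property P2 for $\bar L$ gives

$$
\|\zeta_t\|_{\bar L}^2\le\varepsilon^{-1}\zeta_t^\top\bar L\bar g\le1/\varepsilon .
$$

Define $\eta_j=\zeta_{a_{j-1}-3\varepsilon}-\zeta_{2a_j+2\varepsilon}$. Then $0\le\eta_j\le1$, $\|\eta_j\|^2_{\bar L}\le4/\varepsilon$, and $\eta_j=1$ on the support of $f_j$. Since $a_{j-1}\ge10\varepsilon$, the support of $\eta_j$ lies in $\{a_{j-1}/2<g<4a_j\}$. Each node therefore lies in at most four of these supports, and each edge meets at most eight.

Drop the index $j$ for a moment, and orient an edge so that $\eta_x\ge\eta_y$. Then

$$
\eta_xq_x-\eta_yq_y=\eta_x(q_x-q_y)+(\eta_x-\eta_y)q_y .
$$

If $\eta_x\ne\eta_y$, then $\eta_y<1$, so the block vanishes at $y$ and $q_y=-p_y$. Together with the same identity for $p$, and with (13), this gives

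$$
\|\eta p\|_H^2+\|\eta q\|_\Delta^2\le2\|p\|_H^2+2\|q\|_\Delta^2+2\|p\|_\infty^2\|\eta\|_{\bar L}^2\le C\varepsilon .
$$

Finally, $u^a=\sum_j\eta_jp_j+\sum_j\eta_jq_j$. Both quadratic forms are sums of non-negative terms over edges and nodes, so the bounded overlap yields

$$
[u^a]^2\le8\sum_j\big(\|\eta_jp_j\|_H^2+\|\eta_jq_j\|_\Delta^2\big)\le CN\varepsilon .
$$

With Step 2, this proves $[u]^2\le C\varepsilon\sqrt{\log n}$. ∎

## 5 Lower bounds for modifications of several edges

Call a real symmetric matrix $\Delta$ a *$k$-edge direction* if $\Delta\mathbf 1=0$ and at most $k$ entries above its diagonal are non-zero. The next lemma lets us work with infinitesimal modifications. It also lets us give the nodes integer masses.

**Lemma 6.** *Let $\Delta$ be a $k$-edge direction.*

*(i) If $L$ is admissible on $n$ nodes and $u=P^{-1}e_i$, then*

$$
|u^\top\Delta u|\le\kappa(n,k)\,\|L^\dagger\Delta L^\dagger\|_{\max}. \tag{14}
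$$

*(ii) Let $L_0$ be any connected Laplacian, with positive integers $\mu_x$ assigned to its nodes. Let $n=\sum_x\mu_x$, $\nu>0$ and $u=(\mathrm j\nu\operatorname{diag}\mu+L_0)^{-1}e_i$. Then*

$$
|u^\top\Delta u|\le\kappa(n,k)\max_{x,y}\big|(e_x-\mu/n)^\top L_0^\dagger\Delta L_0^\dagger(e_y-\mu/n)\big|. \tag{15}
$$

*If $\Delta$ is a Laplacian, both statements hold with $\kappa_+$ in place of $\kappa$.*

**Proof.** (i) For small $s>0$, the Laplacian $L_s=L+s(I-J)$ is admissible and all its weights are positive. So $L_s+t\Delta$ is admissible for small $t>0$. Apply Definition 1 to this pair and divide by $t$. Then let $t\to0$, and afterwards $s\to0$.

(ii) Let $L$ be any connected Laplacian on $n$ nodes. Apply (14) to $sL$ at $z=e^{\mathrm js\nu}$, multiply by $s^2$, and let $s\to0$. This proves (14) with $u=(\mathrm j\nu I+L)^{-1}e_i$.

Now form $L$ from $L_0$ by attaching $\mu_x-1$ leaves to each node $x$, with edges of weight $w$, and extend $\Delta$ by zeros. Eliminating the leaves replaces $\mathrm j\nu$ at $x$ by

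$$
\mathrm j\nu\Big(1+\frac{(\mu_x-1)w}{w+\mathrm j\nu}\Big),
$$

which tends to $\mathrm j\nu\mu_x$ as $w\to\infty$. So the left-hand side of (14) tends to that of (15).

Let $x'$ be $x$ or one of its leaves. Sum the equations $LL^\dagger e_{x'}=e_{x'}-\mathbf 1/n$ over each original node and its leaves. This shows that the restriction of $L^\dagger e_{x'}$ to the original nodes is $L_0^\dagger(e_x-\mu/n)$ plus a constant. The two right-hand sides therefore agree for every $w$. ∎

### 5.1 A chain of Wheatstone bridges

**Theorem 4.** *For every integer $m\ge1$ there is $n_m\le e^{Cm^2}$ such that*

$$
\kappa_+(n_m,m)\ge cm,\qquad \kappa(n_m,2m^2)\ge cm^2 .
$$

**Proof.** *Step 1: the network.* Let $T=2m^2$, and let $\delta(l)$ be the distance from $l$ to $2m\mathbb Z$. Level $l=0,\dots,T$ consists of two nodes $(l,+)$ and $(l,-)$, which are identified when $\delta(l)=0$. For each sign, join $(l,\pm)$ to $(l+1,\pm)$ with weight $4^l$. This gives $m$ loops in series, each with two rails.

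Let $i$ be the node at level 0. Join the node at level $T$ to one more node $\star$, with weight $\frac32\,4^T$. Call the resulting Laplacian $L_0$.

Define

$$
h_{(l,\pm)}=4^{-l},\qquad \varphi_{(l,\pm)}=2l\pm\delta(l),\qquad h_\star=0,\qquad\varphi_\star=2T .
$$

Then $L_0h=\frac32(e_i-e_\star)$. Along each rail, $\varphi$ increases from $0$ to $4m^2$ in steps of 1 or 3. Put

$$
\beta_x=\sum_yw_{xy}h_y(\varphi_x-\varphi_y).
$$

For $x\neq\star$, the product $w_{xy}h_y$ is 1 for a neighbor in the previous level, $1/4$ for a neighbor in the next level, and 0 for $y=\star$. Hence $\sum_yw_{xy}h_y\le5/2$ and $\beta_i=-1$. On levels $1,\dots,T$, the number $\beta_x$ is a multiple of $1/4$ in $[1/4,4]$.

Set $\nu=1/(1000m)$ and choose the masses

$$
\mu_i=1,\qquad \mu_x=\beta_x/h_x\quad(x\ne i,\star),\qquad \mu_\star=4\nu^{-6}16^T .
$$

They are positive integers, and their sum $n_m$ is at most $e^{Cm^2}$.

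*Step 2: the response is close to a traveling wave.* Let $F=\mathrm j\nu\operatorname{diag}\mu+L_0$, $u=F^{-1}e_i$ and $\tilde u=he^{-\mathrm j\nu\varphi}$. For $x\ne\star$,

$$
\begin{aligned}
e^{\mathrm j\nu\varphi_x}(F\tilde u)_x&=(L_0h)_x+\mathrm j\nu\mu_xh_x+\sum_yw_{xy}h_y\big(1-e^{\mathrm j\nu(\varphi_x-\varphi_y)}\big)\\
&=(L_0h)_x+\mathrm j\nu(\mu_xh_x-\beta_x)+\xi_x ,
\end{aligned}
$$

where $|\xi_x|\le\frac52\cdot\frac92\nu^2\le12\nu^2$. Thus $|(F\tilde u)_x|\le12\nu^2$ for $x\ne i,\star$. The number $\alpha=(F\tilde u)_i$ satisfies $|\alpha|\le2$.

Let $E=|\alpha u-\tilde u|$. Since $|F_{xx}|\ge(L_0)_{xx}$, we have $L_0E\le|F(\alpha u-\tilde u)|\le12\nu^2$ outside $\star$. The vector $\Psi=h(\varphi+1)$ vanishes at $\star$, and at all other nodes

$$
(L_0\Psi)_x=(\varphi_x+1)(L_0h)_x+\beta_x\ge\tfrac14 .
$$

The maximum principle gives $E\le E_\star+48\nu^2\Psi$.

The imaginary part of $u^*Fu=u_i^*$ gives $\nu\sum_x\mu_x|u_x|^2\le|u_i|$. Hence $|u_i|\le1/\nu$, and then $|u_\star|\le1/(\nu\sqrt{\mu_\star})$. So $E_\star\le\nu^24^{-T}$, and outside $\star$,

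$$
E\le241m^2\nu^2h=241\cdot10^{-6}\,h .
$$

For $r=1,\dots,m$, let $l_r=(2r-1)m$ be the middle level of loop $r$, and put

$$
b_r=4^{l_r}\big(e_{(l_r,+)}-e_{(l_r,-)}\big).
$$

We have $|b_r^\top\tilde u|=2\sin(\nu m)$, and therefore

$$
|b_r^\top u|\ge\tfrac12\big(2\sin10^{-3}-482\cdot10^{-6}\big)\ge\tfrac1{2000}. \tag{16}
$$

*Step 3: the static effects are disjoint.* Consider the $+$ rail of loop $r$ alone, with both ends held at potential zero. Let $p_r$ be the potential produced by a current $4^{l_r}$ injected at $(l_r,+)$. Extend it to the $-$ rail with the opposite sign, and by zero elsewhere. The currents cancel at the two ends of the loop, so $L_0p_r=b_r$.

The resistance from $(l_r,+)$ to the far end of its rail is at most $\sum_{l\ge l_r}4^{-l}$. Hence $\|p_r\|_\infty\le4/3$. The $p_r$ have disjoint supports, so for every node $x$,

$$
\sum_r\big|b_r^\top L_0^\dagger(e_x-\mu/n_m)\big|=\sum_r\big|p_r^\top(e_x-\mu/n_m)\big|\le\tfrac83. \tag{17}
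$$

*Step 4: the modifications.* Choose a set $\mathcal I$ of at least $m/8$ indices for which the numbers $b_r^\top u$ lie in one sector of angle $\pi/4$. Put

$$
\Delta_1=\sum_{r\in\mathcal I}b_rb_r^\top,\qquad \Delta_2=\sum_{r,r'\in\mathcal I}b_rb_{r'}^\top .
$$

The matrix $\Delta_1$ is a Laplacian with at most $m$ edges. The matrix $\Delta_2$ involves at most $2m$ nodes, so it is a $2m^2$-edge direction.

All products $(b_r^\top u)(b_{r'}^\top u)$ with $r,r'\in\mathcal I$ lie in a sector of angle $\pi/2$. By (16), $|u^\top\Delta_1u|\ge cm$ and $|u^\top\Delta_2u|\ge cm^2$. By (17), the maximum in (15) is at most $64/9$ for both matrices. Lemma 6(ii) completes the proof. ∎

### 5.2 A layered network at the highest frequency

**Theorem 5.** *For every integer $m\ge2$ there is $n'_m\le2(6m)^{2m}$ such that $\kappa\big(n'_m,\binom{n'_m}2\big)\ge(m-1)^2/4$.*

**Proof.** Let $q=6m$ and $p=1-3/q$. Take layers $\mathcal V_0=\{i\},\mathcal V_1,\dots,\mathcal V_m$ with $|\mathcal V_l|=q^{2l}$. Join every node of $\mathcal V_l$ to every node of $\mathcal V_{l+1}$ with weight $p/q^{2l+2}$.

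The weighted degrees are at most $p+p/q^2$. Each block of the adjacency matrix between consecutive layers has norm $p/q$, so the adjacency matrix has norm at most $2p/q$. Hence $\rho(L)\le p(1+1/q)^2<1$, and $L$ is admissible.

Take $z=-1$, so that $u=-(I+A)^{-1}e_i$ is real. Let $h=(-1)^l(m-l)$ on $\mathcal V_l$. For $l<m$, a row of $A$ indexed by $x\in\mathcal V_l$ puts total weight $p$ on $\mathcal V_{l+1}$. Therefore

$$
|((I+A)h)_x|\le1+2m(1-p)=2 .
$$

On $\mathcal V_m$ the same quantity equals $p/q^2<2$. Thus $m=|h^\top(I+A)u|\le2\|u\|_1$, and

$$
\|Lu\|_1=\|e_i+2u\|_1\ge m-1 .
$$

Let $s$ be the sign vector of $Lu$, and put $\Delta=Lss^\top L$. Then $u^\top\Delta u=\|Lu\|_1^2$. The entries of $L^\dagger\Delta L^\dagger=(I-J)ss^\top(I-J)$ have modulus at most 4. Lemma 6(i) gives the claim. ∎

### 5.3 The worst-case ratios

**Theorem 6.** *For all $n\ge2$ and $1\le k\le\binom n2$, the ratios of Definition 1 satisfy*

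$$
\kappa_+(n,k)\asymp\min\{k,\sqrt{\log n}\},\qquad \kappa(n,k)\asymp\min\{k,\log n\}+\ell(k)^2 .
$$

**Proof.** The upper bounds follow from Theorems 2 and 3.

Both ratios are non-decreasing in $n$ and $k$, and are at least 1. It is therefore enough to prove each lower bound when its value exceeds a fixed constant.

Theorem 4 with $m=\lfloor c\min\{k,\sqrt{\log n}\}\rfloor$, for a small $c$, gives the bound on $\kappa_+$. With $m=\lfloor c\sqrt{\min\{k,\log n\}}\rfloor$, it gives $\kappa\ge c\min\{k,\log n\}$.

In Theorem 5, take $m=\lfloor c\,\ell(k)\rfloor$. For small $c$ we have $\binom{n'_m}2\le k$, and hence $n'_m\le n$. This gives $\kappa\ge c\,\ell(k)^2$. ∎

### 5.4 Interpretations

Each bridge in Theorem 4 is balanced at steady state, so its static effect stays inside its own loop, up to a common offset. Its two rails have different delays, so a slow sinusoid unbalances it. The static effects of $m$ added edges thus do not accumulate, while their dynamic effects do.

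When weights may move in both directions, every pair of bridges can be coupled, and the ratio is squared. The term $\ell(k)^2$ has a different origin: it comes from the highest frequency of the discrete-time dynamics.

## 6 Applications

### 6.1 Screening of edge modifications

After one computation of $L^\dagger$, the number $r$ of Theorem 1 is available in constant time for each candidate edge and weight. It determines the peak impact of each admissible single edge modification within a factor of 9.

For several edges, let $\mathcal R$ be the matrix of changes in effective resistance. Its norm $\|\mathcal R\|_{\max}$ is the RP-$\infty$ distance of [8]. Since $\mathcal R_{xy}=e_{xy}^\top De_{xy}$ and $D=-\frac12(I-J)\mathcal R(I-J)$,

$$
\tfrac14\|\mathcal R\|_{\max}\le\varepsilon\le2\|\mathcal R\|_{\max}.
$$

Theorem 6 therefore also gives, up to constants, the best bound on $\Gamma$ by a multiple of this distance that depends only on $n$ and $k$.

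### 6.2 Continuous-time networks

**Proposition 3.** *Define the ratios as in Definition 1, but for arbitrary connected Laplacians and the delta system $(sI+\bar L)^{-1}-(sI+L)^{-1}$. Then their orders are $\min\{k,\sqrt{\log n}\}$ for additions and $\min\{k,\log n\}$ for arbitrary modifications.*

**Proof.** Fix $\nu\neq0$. For small $t>0$ the pair $tL,t\bar L$ is admissible and has static impact $\varepsilon/t$. For this pair, $tG^\delta(e^{\mathrm jt\nu})$ tends to the continuous-time response at $\mathrm j\nu$ as $t\to0$.

In this limit $\omega\to0$, so (12) with $K=2$ gives $\limsup M(1/k)\le10\sqrt\Lambda$. The proofs of Theorems 2 and 3 then give the upper bounds without the term $\ell(k)^2$.

The differentiation in the proof of Lemma 6(i) gives (14) for the continuous-time ratios, with $u=(\mathrm j\nu I+L)^{-1}e_i$. Hence (15) and Theorem 4 hold for them as well, which gives the lower bounds. ∎

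## 7 Conclusions

In an undirected consensus network, the DC gain of the delta system between two given nodes does not bound its $\mathcal H_\infty$ norm. A bound is recovered by maximizing both quantities over all node pairs. Under the assumptions of [5], we have determined the order of the unavoidable loss for every number of nodes and edges. For additions it is at most of order $\sqrt{\log n}$, and for unrestricted modifications it reaches the order $(\log n/\log\log n)^2$.

The constants for several edges have not been optimized, and we do not claim that $9/4$ is best possible in Theorem 1. The lower bounds use weights of very different sizes. Whether the same orders occur when all edges have the same weight remains open.
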